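\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bw}{\mathbf{w}}

\title{One Bit per Parameter: The Privacy-Communication-Accuracy Tradeoff of Federated Aggregation using Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning can use common randomness to hide their updates from an untrusted server. We determine how accurate this can make one round of aggregation under a bit budget. Suppose that $n$ clients hold vectors in $[-1,1]^m$, share arbitrary correlated randomness, and send $b\le m$ bits each in expectation, and that the server's entire view satisfies $\rho$-zero-concentrated differential privacy. We prove that every mechanism has per-parameter mean square error at least a constant times
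\[
\Phi=\min\Big\{1,\ \frac{m}{b}\Big(\frac1n+\frac{m}{n^2\rho}\Big)\Big\}.
\]
Compression therefore multiplies the privacy error, whereas with a trusted server the two errors are known to add. We then introduce Tilt-FL, a mechanism that attains $\Phi$ up to a universal constant whenever $m\ge n\rho\log^4n$. In this regime, one bit per parameter gives the accuracy of a trusted server up to a constant factor, and a constant fraction of a bit is necessary. In all dimensions, $\Phi$ is attained up to a factor $\log n$ once $b\ge\log n$, and we show that collusion makes a logarithmic overhead unavoidable. The same converse implies that estimating a histogram on $m$ items as accurately as a trusted server takes $\Omega(m)$ bits per client, although each input has only $\log m$ bits.
\end{abstract}

\section{Introduction}
Each round of federated learning (FL) \cite{mcmahan} ends with a server averaging the model updates of $n$ clients. The updates have $m$ parameters, and $m$ is usually much larger than $n$. They are sensitive, and they travel over slow links. The basic design problem is to estimate their mean under a differential privacy (DP) constraint and a bit budget.

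A trusted server can add Gaussian noise to the exact mean. For updates in $[-1,1]^m$ and privacy budget $\rho$, this gives mean square error (MSE) $2m/(n^2\rho)$ per parameter, which we call the \emph{central accuracy}. If the clients add the noise independently, the MSE is $n$ times larger. Common randomness closes this gap without trust in the server. It does so through the masks of secure aggregation \cite{bonawitz,ddg}, or through noise that is correlated across clients \cite{allouah,vithana,pathegama}.

The number of bits needed is less well understood. Secure aggregation uses a logarithmic number of bits per parameter \cite{ddg}. Chen et al.\ \cite{price} showed that MSE $\alpha$ requires $\Omega(m\log(1/\alpha))$ bits per client when the server observes only a single sum in a finite group. With a trusted server, far less is needed. Each client can report a random subset of its coordinates, and keeping the subset secret amplifies privacy. This gives MSE $\widetilde O(m/(nb)+m/(n^2\epsilon^2))$ under $(\epsilon,\delta)$-DP, so $\widetilde O(n\epsilon^2)$ bits suffice for central accuracy, and a trusted shuffler achieves the same \cite{compression}. The lower bound of \cite{price} does not exclude such savings for a general correlated mechanism, whose server sees every message and may decode nonlinearly.

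Salehi et al.\ \cite{corbin} proposed to correlate one-bit quantizers directly. Their CorBin-FL mechanism pairs up the clients and reduces the MSE of the independent one-bit mechanism LDP-FL \cite{ldpfl}, while keeping each bit private on its own. They raise larger groups and larger alphabets as the next step. A recent variant also protects the joint output of a pair, with a constant-factor gain over independent quantization \cite{cpq}. Two questions remain. Can one bit per parameter give central accuracy? Can a better use of common randomness go far below one bit, as a shuffler does?

In this work, we show that for large models the answers are yes and no, respectively. We allow every one-round mechanism, with no restriction on the common randomness, the groups, the alphabets or the decoder. This is the private simultaneous messages model of \cite{fkn}, with DP as the privacy requirement. Our contributions are the following:
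\begin{itemize}[leftmargin=*]
\item We prove that every mechanism has MSE $\Omega(\Phi)$. In particular, central accuracy needs $\Omega(m)$ bits per client, which exceeds the cost with a shuffler by a factor of up to $\widetilde\Omega(n)$. (Theorem \ref{th:conv})
\item We prove that frequency estimation with central accuracy needs messages exponentially longer than the inputs. (Theorem \ref{th:freq})
\item We construct a quantizer that sends $O(1)$ bits per parameter and gains a factor of order $n$ in MSE over independent quantization. (Algorithm \ref{alg:q} and Theorem \ref{th:tilt})
\item We introduce Tilt-FL, and obtain the optimal tradeoff up to universal constants for $m\ge n\rho\log^4n$, and up to $\log n$ otherwise. (Algorithm \ref{alg:fl} and Theorem \ref{th:main})
\item We find the optimal bit budget up to constants for $m\le n\rho$ when half of the clients may collude with the server. (Theorem \ref{th:coll})
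\end{itemize}
The converse builds on fingerprinting \cite{buv}, in the score form of \cite{gill,cai}. Fingerprinting has also been used to bound the memory of private algorithms \cite{epasto}. The non-private term $m/(nb)$ is of a well-known type \cite{zhang}, and we include its proof to cover our model. Coordinate sampling is standard \cite{compression,ergun}. To our knowledge, the term $m^2/(n^2\rho b)$, the tilted quantizer and the collusion bound are new.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the base-two logarithm. Information is measured in nats. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{Preliminaries}
\subsection{Private Aggregation with Common Randomness}
There are $n\ge2$ clients, and client $i$ holds a clipped and rescaled update $\bw_i\in[-1,1]^m$. A setup phase produces random variables $(R_0,R_1,\dots,R_n)=R$ with an arbitrary joint distribution that does not depend on the updates. The server holds $R_0$. Client $i$ holds $R_i$, which includes its private coins, and sends one binary string $Y_i=f_i(\bw_i,R_i)$.

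A mechanism uses $b$ bits if, given $R_0$, the possible messages of each client form a prefix-free set, and each message has expected length at most $b$ for every input. For any distribution of the inputs, this implies
\begin{equation}\label{eq:ent}
H(Y_i|R_0)\le b\ln2\le b.
\end{equation}
The server's \emph{view} is $V=(R_0,Y_1,\dots,Y_n)$, and $V_{-i}$ is the view with $Y_i$ removed. The server outputs a function $\widehat\bw$ of $V$. The MSE of the mechanism is
\[
\sup_{\bw_1,\dots,\bw_n}\frac1m\,\E\Big\|\widehat\bw-\frac1n\sum_{i\in[n]}\bw_i\Big\|^2 .
\]

\subsection{Differential Privacy of the Server's View}
Let $P$ and $P'$ be the distributions of $V$ for two input tuples that differ in one client's update. A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) \cite{zcdp} if, for all such pairs, the R\'enyi divergence satisfies $D_\lambda(P\|P')\le\lambda\rho$ for every $\lambda>1$. It is $(\epsilon,\delta)$-DP if $P(\mathcal T)\le e^\epsilon P'(\mathcal T)+\delta$ for all such pairs and all events $\mathcal T$. We use three facts from \cite{zcdp}: $(\epsilon,0)$-DP implies $(\epsilon^2/2)$-zCDP; zCDP budgets add under adaptive composition; and $D_\lambda$ is jointly quasi-convex and does not increase under post-processing.

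With correlated clients, privacy must be imposed on the whole view. Privacy of each message on its own is not enough, since a one-time pad known to two clients makes both messages uniform and may still reveal the sum of their inputs exactly.

We write $\mathrm{MSE}^*$ for the infimum of the MSE over all $\rho$-zCDP mechanisms that use $b$ bits, and we set
\[
\Phi=\min\Big\{1,\ \frac{m}{b}\Big(\frac1n+\frac{m}{n^2\rho}\Big)\Big\}.
\]

\subsection{The Additive Quantizer}
Our baseline is a discrete version of the correlated noise mechanisms in \cite{vithana,pathegama}. For an integer $L\ge1$, let $\psi$ be the distribution on $\mathbb Z$ with $\psi(z)\propto1/\cosh(z/L)$. It has mean zero and variance $O(L^2)$, and $|\ln\psi(z+1)-\ln\psi(z)|\le1/L$.

A group of $N$ clients holds bits $B_1,\dots,B_N$. The setup draws $U_1,\dots,U_N,Z$ independently from $\psi$ and computes the \emph{offset} $\Gamma=\sum_iU_i-Z$. Client $i$ sends $Y_i=U_i+B_i$, and one client also sends $\Gamma$. The server computes
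\[
G=\sum_iY_i-\Gamma=\sum_iB_i+Z.
\]
Its view is equivalent to $(Y_1,\dots,Y_N,G)$. These entries are independent, and changing $B_i$ shifts two of them by one. The quantizer is therefore $(2/L^2)$-zCDP, even if the server learns $U_l$ for all $l\neq i$. It has variance $O(L^2)$. With a standard prefix code for the integers, $Y_i$ takes $O(\log 2L)$ expected bits and $\Gamma$ takes $O(\log 2NL)$.

\section{Limits of Correlated Quantization}
\subsection{Mean Estimation}
\begin{Theorem}\label{th:conv}
Let $\rho>0$ and $0<b\le m$. Every $\rho$-zCDP mechanism that uses $b$ bits has MSE at least $c\,\Phi$. The same holds for $(\epsilon,\delta)$-DP mechanisms with $\epsilon\le1$ and $\delta\le\epsilon^2/m$, with $\rho=\epsilon^2$.
\end{Theorem}
The proof is in Appendix \ref{app:conv}. To give an overview, suppose that the updates are random with an unknown mean that the server estimates well. Fingerprinting shows that the estimate must have correlation of order $m/n$ with the update of a typical client $i$. An estimate computed without $Y_i$ has no such correlation, because the other messages do not depend on that update. The difference of the two estimates must carry the whole correlation.

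We choose the two estimates so that their squared distance is at most the information in $Y_i$, which is at most $b$. Privacy limits the correlation of any such vector with the update to $O(\sqrt{\rho b})$. Hence $m/n=O(\sqrt{\rho b})$. In effect, a short message forces the mechanism to tolerate the loss of its sender. Tolerating dropouts is known to be costly for correlated Gaussian noise \cite{vithana}.

\subsection{Frequency Estimation}
Now let each client hold an item of $[m]$, and let the server estimate the $m$ counts. A trusted server obtains variance $1/\rho$ per count from messages of $\lceil\log m\rceil$ bits. Lower bounds on communication are known when the server must learn nothing beyond the sum of the inputs \cite{freq}. The next theorem assumes only DP.
\begin{Theorem}\label{th:freq}
Let $m\ge2$, $\rho\le1$, $\sigma\ge1$ and $n\ge200m\sigma$. Suppose that a $\rho$-zCDP mechanism estimates the counts with MSE at most $\sigma^2$, averaged over the $m$ counts, for every input. Then it uses $b\ge cm/(\rho\sigma^2)$ bits. The same holds for $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2/m$ and $\rho=\epsilon^2$.
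\end{Theorem}
The proof is in Appendix \ref{app:conv}. For $\sigma^2=O(1/\rho)$, the theorem gives $b=\Omega(m)$. Running the additive quantizer on each count, with the offsets spread over the clients, gives this accuracy with $O(m\log(2/\rho))$ bits. The bound is therefore tight for constant $\rho$.

\section{Tilted Stochastic Quantizers}
The additive quantizer pays $\log L$ bits because its masks are as wide as the noise. We now remove this cost. Fix an integer $L\ge2$ and an \emph{activity probability} $p\in(0,1/16]$. Messages lie in $\{0,\dots,L\}$, and the masks have distribution
\[
\mu(y)=\frac{8p}{L}\quad(0<y<L),\qquad \mu(0)=\mu(L)=\frac12-\frac{4p(L-1)}{L}.
\]
For small $p$, the message is usually one of the two endpoints, so the quantizer is nearly binary. For $z\in\mathbb Z$, define
\[
\varphi(z)=\frac1L\sum_{u=0}^{L-1}\psi(z-u),\qquad
\pi_z(u)=\frac{\psi(z-u)}{L\varphi(z)}\quad(0\le u\le L-1),
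\]
and set $\pi_z(u)=0$ for all other $u$. We have $\pi_z(u)\le e/L$ and $\mu(u)\ge8p/L$. Hence the probability in Line 3 of Algorithm \ref{alg:q} is at most $e/8$. It is zero when $U_i=L$, so $Y_i\in\{0,\dots,L\}$.

\begin{algorithm}[t]
\caption{TiltQ: Tilted Stochastic Quantization}\label{alg:q}
\textbf{Inputs:} Parameters $L,p$, bits $B_1,\dots,B_N$. Lines 1--5 are the setup and are hidden from the server.
\begin{algorithmic}[1]
\STATE Draw $Z\sim\varphi$ and $Z'\sim\psi$ independently
\FOR{$i\in[N]$, independently given $Z$}
\STATE Draw $U_i\sim\mu$, then $A_i\sim\mathrm{Bernoulli}\big(p\,\pi_Z(U_i)/\mu(U_i)\big)$, and give $(U_i,A_i)$ to client $i$
\ENDFOR
\STATE $\Gamma\gets\sum_iU_i-Z-Z'$
\STATE Client $i$ sends $Y_i\gets U_i+A_iB_i$, and one client also sends $\Gamma$
\RETURN $\frac1p\big(\sum_iY_i-\Gamma-\frac{L-1}{2}\big)$
\end{algorithmic}
\end{algorithm}

A client is \emph{active} if $A_i=1$, which happens with probability $p$. Only active clients affect the output. Noise of size $L$ would give privacy loss $O(p/L)$ if the server could not tell who is active. The difficulty is that an interior message reveals that its sender may well be active.

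We resolve this by tilting the activity according to the noise. The probability that $A_i=1$, $U_i=u$ and $Z=z$ is $p\,\psi(z-u)/L$, which depends only on $z-u$. An active client with $B_i=1$ raises both its message and the noisy sum by one, and so leaves this difference unchanged. The effect of $B_i$ on these two quantities therefore cancels exactly at every interior point. What remains sits at the endpoints, where it is diluted by their constant probability. The rest of the analysis shows that the tilt reveals little about $Z$ through the other clients.

\begin{Theorem}\label{th:tilt}
Let $L\ge2$, $p\le1/16$ and $N\le L^2$. The output of \textsc{TiltQ} is an unbiased estimate of $\sum_iB_i$ with variance at most $C(N/p+L^2/p^2)$. Each $Y_i$ takes at most $2+9p\lceil\log L\rceil$ expected bits, and $\Gamma$ takes $O(\log NL)$. The view $(Y_1,\dots,Y_N,\Gamma)$ is $\rho'$-zCDP with
\[
\rho'=C\Big(\frac{p^2}{L^2}+\frac{N}{L^4}\Big).
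\]
\end{Theorem}
The proof is in Appendix \ref{app:tilt}. When $N\le p^2L^2$, the variance is $O(1/\rho')$, as with a trusted server. When $p=O(1/\log L)$, the messages have constant expected length.

\section{The Tilt-FL Mechanism}
\begin{algorithm}[t]
\caption{Tilt-FL Mechanism}\label{alg:fl}
\textbf{Inputs:} Block size $k\in[m]$, privacy budget $\rho$, updates $\bw_1,\dots,\bw_n$
\begin{algorithmic}[1]
\STATE Split $[m]$ into $s=\lceil m/k\rceil$ blocks of size at most $k$, and set $N\gets\lfloor n/s\rfloor$
\STATE Publicly draw $s$ disjoint groups of $N$ clients uniformly at random, one for each block
\FOR{$j\in[m]$, independently}
\STATE Publicly draw a uniformly random lead from the group whose block contains $j$
\STATE Each member $i$ of this group draws $B_i\sim\mathrm{Bernoulli}((1+w_{i,j})/2)$
\STATE The group runs the scalar quantizer with privacy budget $\rho/k$, and the lead sends the offset
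\STATE $\widehat w_j\gets\frac2N\cdot(\text{output of the quantizer})-1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection*{The Mechanism} Algorithm \ref{alg:fl} assigns each client at most $k$ coordinates and runs a scalar quantizer on each. The quantizer is \textsc{TiltQ} in high dimension and the additive quantizer otherwise. The assignment is public. Theorem \ref{th:conv} shows that hiding it cannot improve the order of the error in high dimension.

\subsubsection*{Privacy-Utility Guarantees} Let $\Phi_k=\frac mk\big(\frac1n+\frac{m}{n^2\rho}\big)$.
\begin{Proposition}\label{prop:fl}
Suppose that $\Phi_k\le1/4$. Then Algorithm \ref{alg:fl} is unbiased and $\rho$-zCDP, and has MSE at most $C\Phi_k$, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item It runs the additive quantizer. It then uses $O(k\log(2+k/\rho))$ bits, which is $O(k\log n)$.
\item It runs \textsc{TiltQ} and $m\ge n\rho\log^4n$. It then uses $O(k)$ bits.
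\end{enumerate}
\end{Proposition}
Together with the converse, this determines the tradeoff.
\begin{Theorem}\label{th:main}
Let $n\ge2$, $\rho>0$ and $1\le b\le m$. If $m\ge n\rho\log^4n$, then
\[
c\,\Phi\le\mathrm{MSE}^*\le C\,\Phi .
\]
For every $m$, if $b\ge\log n$, then $c\,\Phi\le\mathrm{MSE}^*\le C\,\Phi\log n$.
\end{Theorem}
Both proofs are in Appendix \ref{app:fl}. Taking $b=m\ge n\rho\log^4n$ gives MSE $O(m/(n^2\rho))$, so one bit per parameter attains central accuracy. This is below the cost of any mechanism that reveals only a single sum \cite{price} whenever the MSE tends to zero. Conversely, when $m=o(n^2\rho)$, Theorem \ref{th:conv} shows that $o(m)$ bits cannot attain central accuracy.

The theorem also holds for updates in the Euclidean unit ball, with total squared error in place of the MSE. The lower bound follows because the ball contains $m^{-1/2}[-1,1]^m$. For the upper bound, there is an $m\times2m$ matrix with orthonormal rows such that every point of the ball is the image of a vector with entries at most $C/\sqrt m$ in magnitude \cite{kashin}. The clients aggregate these vectors.

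\subsubsection*{Robustness to Collusion} Call a mechanism \emph{collusion-resilient} if, for every set $\mathcal A$ of at most $n/2$ clients, $(V,(R_l)_{l\in\mathcal A})$ is $\rho$-zCDP with respect to the update of each client outside $\mathcal A$. The mechanism of Proposition \ref{prop:fl}(a) has this property when the setup hands each client only its own masks and the offsets it must send. We do not claim it for \textsc{TiltQ}. The next theorem shows that the logarithm in Proposition \ref{prop:fl}(a) is necessary under collusion.
\begin{Theorem}\label{th:coll}
There are universal constants $c_0,C_0>0$ such that the following holds. Let $C_0/n\le\alpha\le c_0$, and suppose that $k=m/(n\alpha)\ge1$. Every collusion-resilient mechanism with MSE at most $\alpha$ uses $\Omega(k\log(2+k/\rho))$ bits. If $m\le n\rho$, then $O(k\log(2+k/\rho))$ bits suffice.
\end{Theorem}
The proof is in Appendix \ref{app:coll}.

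\subsubsection*{Communication Cost of the Setup} Our lower bounds do not charge for the setup. In Tilt-FL without collusion, the lead for each coordinate can run the setup of \textsc{TiltQ} and send each pair $(U_i,A_i)$ over a secure channel, as leads share their bits in \cite{corbin}. Each pair takes $O(1)$ expected bits, and each client leads at most $k/N$ coordinates on average. The secure channels therefore also carry only $O(k)$ expected bits per client.

\section{Conclusion and Future Works}
The privacy-communication-accuracy tradeoff of one-round aggregation with common randomness was determined up to constants for large models. One bit per parameter gives central accuracy, and no choice of correlation reproduces the savings of a trusted server or a shuffler.

Several questions remain. Without collusion, a factor $\log n$ separates our bounds when $m<n\rho\log^4n$. We did not optimize the constants, and we make no claim about the performance of \textsc{TiltQ} at practical sizes or under dropouts. Finally, the converse concerns one round and information-theoretic privacy. It does not cover clients that exchange data-dependent messages, or mechanisms whose privacy is only computational.

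\appendices
\section{Proof of Theorems \ref{th:conv} and \ref{th:freq}}\label{app:conv}
\subsection{Random inputs}
Let $\bt=(\theta_1,\dots,\theta_d)$ have independent coordinates with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Given $\bt$, clients $1,\dots,n'$ hold independent inputs $X_i\sim P_{\bt}$, and the other clients hold fixed inputs. Let $\bS_i=\nabla_{\bt}\ln P_{\bt}(X_i)$, so that $\E[\bS_i|\bt]=0$. We use two families. In each, $\E[\bS_i\bS_i^\top|\bt]$ has operator norm at most $J$, and $\|\bS_i\|^2\le K$.
\begin{itemize}[leftmargin=*]
\item \emph{Signs.} Here $d=m$, and $X_i\in\{-1,1\}^m$ has independent coordinates and mean $\bt$. Then $S_{i,j}=(X_{i,j}-\theta_j)/(1-\theta_j^2)$, $J=4/3$ and $K=4m$.
\item \emph{Items.} Here $d=\lfloor m/2\rfloor$. Label $2d$ of the items by $(j,t)\in[d]\times\{-1,1\}$, and let $P_{\bt}(j,t)=(1+t\theta_j)/(2d)$. The only nonzero coordinate of the score at $(j,t)$ is $t/(1+t\theta_j)$. Thus $J=4/(3d)$ and $K=4$.
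\end{itemize}
Let $\bh$ be a vector in which each $h_j$ is a bounded function of $V$ and $(\theta_l)_{l\ne j}$. The function $\cos^2(\pi\theta_j)\,\E[h_j-\theta_j|\bt]$ vanishes at $\theta_j=\pm\frac12$. Integrating its derivative in $\theta_j$ gives the van Trees identity
\[
\E\Big[(h_j-\theta_j)\Big(\sum_{i\le n'}S_{i,j}-2\pi\tan(\pi\theta_j)\Big)\Big]=1 .
\]
We have $\E\tan^2(\pi\theta_j)=1$ and $\E[S_{i,j}\theta_j]=0$. Set $a_0=1/(16\pi^2)$. Summing over $j$ and applying the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:fp}
\E\|\bh-\bt\|^2\le a_0d\quad\Longrightarrow\quad\sum_{i\le n'}\E\langle\bS_i,\bh\rangle\ge\frac d2 .
\end{equation}
Define $\kappa=\max_{i\le n'}\E\|\E[\bS_i|V,\bt]\|^2$. The main step is the following lemma.

\begin{Lemma}\label{lem:key}
If some function $\widehat{\bt}$ of $V$ satisfies $\E\|\widehat{\bt}-\bt\|^2\le a_0d$, then $\kappa b\ge d^2/(2n'^2)$.
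\end{Lemma}
\begin{proof}
Write $\bt_{<j}=(\theta_1,\dots,\theta_{j-1})$, and define
\[
h_j=\E[\theta_j|V,\bt_{<j}],\qquad h^{(i)}_j=\E[\theta_j|V_{-i},\bt_{<j}].
\]
The squared error of $\bh$ is at most that of $\widehat{\bt}$, so \eqref{eq:fp} applies to $\bh$.

Since $\theta_j$ lies in an interval of length one, $|h_j-h_j^{(i)}|$ is at most the total variation distance between the two posteriors. Pinsker's inequality, the chain rule and \eqref{eq:ent} give
\[
\E\|\bh-\bh^{(i)}\|^2\le\frac12\sum_{j\in[d]}I(\theta_j;Y_i|V_{-i},\bt_{<j})=\frac12I(\bt;Y_i|V_{-i})\le\frac b2 .
\]
Given $\bt$, the input $X_i$ is independent of $R$ and of the other inputs, and hence of $V_{-i}$. Therefore $\E\langle\bS_i,\bh^{(i)}\rangle=0$. Since $\bh-\bh^{(i)}$ is a function of $(V,\bt)$,
\[
\E\langle\bS_i,\bh\rangle=\E\big\langle\E[\bS_i|V,\bt],\,\bh-\bh^{(i)}\big\rangle\le\sqrt{\kappa b/2}.
\]
Summing over $i$ and using \eqref{eq:fp} gives $d/2\le n'\sqrt{\kappa b/2}$.
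\end{proof}

\begin{Lemma}\label{lem:priv}
(a) In the sign family, let $\mathcal G$ be a $\sigma$-field that contains $\bt$ and is independent of $X_i$ given $\bt$. For any random variable $O$,
\[
\E\|\E[\bS_i|\mathcal G,O]\|^2\le4I(X_i;O|\mathcal G).
\]
In particular, $\rho$-zCDP implies $\kappa\le4\rho$.

(b) In both families, $\rho$-zCDP implies $\kappa\le J(e^{2\rho}-1)$, and $(\epsilon,\delta)$-DP implies $\kappa\le J(e^\epsilon-1)^2+4\delta K$.
\end{Lemma}
\begin{proof}
(a) By Pinsker's inequality, $\E(\E[X_{i,j}|\mathcal G,O]-\theta_j)^2\le2I(X_{i,j};O|\mathcal G)$. The coordinates of $X_i$ are independent given $\mathcal G$, so these informations sum to at most $I(X_i;O|\mathcal G)$. Also $(1-\theta_j^2)^{-2}\le16/9$, which proves the inequality. Under $\rho$-zCDP, the Kullback--Leibler divergence between neighboring views is at most $\rho$. Convexity then gives $I(X_i;V|\bt)\le\rho$.

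(b) Condition on $\bt$. Let $P$ be the joint distribution of $(X_i,V)$, let $Q$ be the product of its marginals, and let $\ell=dP/dQ$. Put $\boldsymbol\eta=\E[\bS_i|V,\bt]$, $T=\langle\bS_i,\boldsymbol\eta\rangle$ and $v=\E\|\boldsymbol\eta\|^2$. Then
\[
v=\E_PT=\E_Q[(\ell-1)T],\qquad\E_QT^2\le Jv,\qquad|T|\le K .
\]
Under $\rho$-zCDP, the bound on $D_2$ and the convexity of the $\chi^2$-divergence give $\E_Q(\ell-1)^2\le e^{2\rho}-1$. The first claim follows by Cauchy--Schwarz.

Under $(\epsilon,\delta)$-DP, averaging over inputs shows that $P$ and $Q$ satisfy the DP inequality in both directions. Hence clipping $\ell$ to $[e^{-\epsilon},e^\epsilon]$ changes it by at most $2\delta$ in $L^1(Q)$. So $v\le(e^\epsilon-1)\sqrt{Jv}+2\delta K$, which implies the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}
Let $\alpha$ be the MSE of the mechanism.

\emph{Step 1: $\alpha\ge1/(2\pi en)$.} In this step only, let the inputs be independent and uniform on $[-1,1]^m$. They remain independent given $(R,Y_1,\dots,Y_n)$. Hence
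\[
\alpha\ge\frac1{n^2}\sum_i\frac1m\E\|X_i-\E[X_i|R,Y_i]\|^2 .
\]
By \eqref{eq:ent}, the differential entropy of $X_i$ given $(R,Y_i)$ is at least $(m-b)\ln2\ge0$. The Gaussian maximizes entropy for a given second moment, so each term of the sum is at least $1/(2\pi e)$.

\emph{Step 2: $\alpha\ge c\min\{1,m/(nb)\}$.} Use the sign family with $n'=n$. Let $\bh$ be $\widehat\bw$ clipped to $[-\frac12,\frac12]^m$. By Step 1,
\[
\alpha':=\frac1m\E\|\bh-\bt\|^2\le2\alpha+\frac2n\le C\alpha .
\]
If $\alpha'>a_0$, we are done. Otherwise, let $\boldsymbol\eta_i=\E[\bS_i|R,\bt,Y_i]$, which also equals $\E[\bS_i|R,\bt,Y_1,\dots,Y_n]$. Given $(R,\bt)$, these vectors are independent with mean zero. By Lemma \ref{lem:priv}(a) and \eqref{eq:ent}, $\E\|\boldsymbol\eta_i\|^2\le4b$. Then \eqref{eq:fp} gives
\[
\frac m2\le\E\Big\langle\sum_i\boldsymbol\eta_i,\bh-\bt\Big\rangle\le\sqrt{4nb\cdot\alpha'm},
\]
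so $\alpha'\ge m/(16nb)$.

\emph{Step 3: $\alpha\ge c\min\{1,m^2/(n^2\rho b)\}$.} Put $\sigma=n\sqrt\alpha$ and $n'=\lceil26\sigma\rceil+632$. By Step 1, $\sigma\ge c$, and so $n'\le C\sigma$. If $n'>n$, then $\alpha\ge c$ and we are done.

Otherwise, use the sign family for $n'$ clients and give the others the zero vector. The estimate $\widehat{\bt}=(n/n')\widehat\bw$ satisfies
\[
\frac1m\E\|\widehat{\bt}-\bt\|^2\le\frac{2\sigma^2}{n'^2}+\frac2{n'}\le\frac2{676}+\frac2{632}<a_0 .
\]
Under either privacy assumption, Lemma \ref{lem:priv} gives $\kappa\le20\rho$. Lemma \ref{lem:key} gives $n'^2\ge m^2/(40\rho b)$, and hence $\sigma^2\ge cm^2/(\rho b)$. Steps 2 and 3 together prove the theorem. \qed

\subsection{Proof of Theorem \ref{th:freq}}
Use the item family for $n'=\lceil200m\sigma\rceil\le n$ clients. Give the others a fixed item, and subtract their known count. The difference between the counts of $(j,1)$ and $(j,-1)$ has conditional mean $n'\theta_j/d$ and conditional variance at most $n'/d$. Let $\widehat\theta_j$ be $d/n'$ times the estimated difference. Then
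\[
\frac1d\E\|\widehat{\bt}-\bt\|^2\le\frac{4md\sigma^2}{n'^2}+\frac{2d}{n'}\le\frac{2}{200^2}+\frac1{200}<a_0 .
\]
Lemma \ref{lem:priv}(b) gives $\kappa\le C\rho/m$ under either privacy assumption. Lemma \ref{lem:key} gives $b\ge d^2/(2n'^2\kappa)\ge cm/(\rho\sigma^2)$. \qed

\section{Proof of Theorem \ref{th:tilt}}\label{app:tilt}
\subsection{Accuracy and length}
Given $Z$, the variables $A_i$ are independent with mean $\sum_up\,\pi_Z(u)=p$. They are therefore independent $\mathrm{Bernoulli}(p)$ variables, independent of $(Z,Z')$. We have
\[
\sum_iY_i-\Gamma=\sum_iA_iB_i+Z+Z' .
\]
The variable $Z$ is distributed as the sum of a draw from $\psi$ and an independent uniform element of $\{0,\dots,L-1\}$. This gives the mean and the variance.

Encode the endpoints as $00$ and $01$. Encode an interior value as $1$ followed by $\lceil\log L\rceil$ bits. The message is interior only if $U_i$ is interior or $A_i=1$, which has probability at most $9p$. Finally, $\E|\Gamma|\le CNL$, so $\Gamma$ takes $O(\log NL)$ expected bits.

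\subsection{The client's own message}
Fix $i$ and the bits $B_l$ for $l\ne i$. Define
\[
\widetilde Z=Z+A_iB_i,\qquad T=\sum_{l\ne i}A_lB_l+Z',\qquad\Omega=\big((Y_l)_{l\ne i},T\big).
\]
Since $\Gamma=\sum_lY_l-\widetilde Z-T$, it suffices to prove privacy of $(Y_i,\widetilde Z,\Omega)$.

If $B_i=0$, then $(Y_i,\widetilde Z)=(y,z)$ has probability $\varphi(z)\mu(y)$. If $B_i=1$, it has probability
\[
\varphi(z)\big(\mu(y)-p\pi_z(y)\big)+\varphi(z-1)\,p\,\pi_{z-1}(y-1)
=\varphi(z)\mu(y)+\frac pL\psi(z-y)\big(\mathbf 1_{\{y\ge1\}}-\mathbf 1_{\{y\le L-1\}}\big).
\]
The two probabilities are equal for $0<y<L$. At the endpoints, $\mu(y)\ge1/4$ and $\psi(z-y)\le e\varphi(z)$. Their ratio therefore differs from one by at most $4ep/L<1/2$. So $(Y_i,\widetilde Z)$ is $(8ep/L,0)$-DP, and hence $(Cp^2/L^2)$-zCDP.

Let $Q_z$ be the distribution of $\Omega$ given $Z=z$. It does not depend on $B_i$, and $\Omega$ is independent of $(U_i,A_i)$ given $Z$. Given $(Y_i,\widetilde Z)=(y,z)$, the distribution of $\Omega$ is therefore $Q_z$ if $B_i=0$, and a mixture of $Q_z$ and $Q_{z-1}$ if $B_i=1$. By composition and quasi-convexity, it remains to prove that
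\begin{equation}\label{eq:goal}
D_\lambda(Q_z\|Q_{z'})\le C\lambda N/L^4\qquad\text{whenever }|z-z'|=1,\ \lambda>1 .
\end{equation}

\subsection{The other clients}
A client with $B_l=0$ sends a draw from $\mu$ that is independent of $Z$ and of the rest of $\Omega$. We may discard such clients. All sums over $l$ below run over the remaining clients $l\ne i$, of which there are at most $N$.

Given $Z=z$, their messages are independent with distribution $\nu_z$. Given also the messages, the $A_l$ are independent with means $q_z(Y_l)$. Here
\[
\nu_z(y)=\mu(y)+p\big(\pi_z(y-1)-\pi_z(y)\big),\qquad q_z(y)=\frac{p\,\pi_z(y-1)}{\nu_z(y)} .
\]
Since $p\pi_z\le ep/L$ and $\mu\ge8p/L$, we have $\nu_z\ge\mu/2$.

\emph{Smoothness of $\psi$.} The first two derivatives of $\ln\cosh$ are bounded by one. So $r(v)=\psi(v+1)/\psi(v)$ satisfies $|\ln r(v)|\le1/L$ and $|\ln r(v)-\ln r(v-1)|\le1/L^2$. It follows that
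\begin{equation}\label{eq:smooth}
|\psi(v-1)-\psi(v)|\le\frac CL\psi(v),\qquad|\psi(v+1)-2\psi(v)+\psi(v-1)|\le\frac C{L^2}\psi(v).
\end{equation}
For $0\le u<L$, we also have $|\ln(\pi_z(u)/\pi_{z'}(u))|\le2/L$, and hence $|\pi_z(u)-\pi_{z'}(u)|\le C/L^2$.

\emph{Comparison of $\nu_z$ and $\nu_{z'}$.} For interior $y$,
\[
\pi_z(y-1)-\pi_z(y)=\pi_z(y)\big(r(z-y)-1\big).
\]
Both factors are $O(1/L)$, and both change by $O(1/L^2)$ when $z$ is replaced by $z'$. Thus $|\nu_z(y)-\nu_{z'}(y)|\le Cp/L^3$, while $\mu(y)=8p/L$. At the endpoints, $|\nu_z(y)-\nu_{z'}(y)|\le Cp/L^2$, while $\mu(y)\ge1/4$. So the function $g=\ln(\nu_z/\nu_{z'})$ satisfies
\begin{equation}\label{eq:g}
|g(y)|\le C/L^2\ \text{ for all }y,\qquad0\le\E_{\nu_z}g\le\chi^2(\nu_z\|\nu_{z'})\le C/L^4 .
\end{equation}

\emph{Comparison of $q_z$ and $q_{z'}$.} Let $\Delta=q_{z'}-q_z$. Both functions vanish at $y=0$. Elsewhere they lie in $(0,1]$, and their logarithms differ by at most $C/L$. Moreover, $\sum_y\nu_z(y)q_z(y)=p=\sum_y\nu_{z'}(y)q_{z'}(y)$. Therefore
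\begin{equation}\label{eq:delta}
|\Delta(y)|\le C/L,\qquad|\E_{\nu_z}\Delta|=\Big|\sum_y\big(\nu_z(y)-\nu_{z'}(y)\big)q_{z'}(y)\Big|\le C/L^2 .
\end{equation}

\emph{The noisy count.} Fix messages $(y_l)$ and a value $t$ of $T$. For $s\in[0,1]$, let $A_l^s$ be independent Bernoulli variables with means $q_z(y_l)+s\Delta(y_l)$, and put
\[
F(s)=\E\,\psi\Big(t-\sum_lA_l^s\Big).
\]
Then $F(0)$ and $F(1)$ are the conditional probabilities of $T=t$ under $Q_z$ and $Q_{z'}$. With $\psi^-(v)=\psi(v-1)-\psi(v)$, we have
\[
F'(s)=\sum_l\Delta(y_l)\,\E\,\psi^-\Big(t-\sum_{l'\ne l}A_{l'}^s\Big).
\]
By the second bound in \eqref{eq:smooth}, replacing the inner sum by the full sum changes each expectation by at most $CF(s)/L^2$. After this replacement the expectations coincide, and the first bound in \eqref{eq:smooth} shows that they are at most $CF(s)/L$ in magnitude. Integrating $F'/F$ over $[0,1]$ gives
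\[
\Big|\ln\frac{F(0)}{F(1)}\Big|\le\frac CL\Big|\sum_l\Delta(y_l)\Big|+\frac{CN}{L^3}.
\]
Consequently, the privacy loss $\Lambda=\ln(Q_z(\Omega)/Q_{z'}(\Omega))$ satisfies
\[
|\Lambda|\le\Big|\sum_lg(Y_l)\Big|+C\Big|\sum_l\frac{\Delta(Y_l)}L\Big|+\frac{CN}{L^3}.
\]
Under $Q_z$, each of the two sums has independent terms. By \eqref{eq:g} and \eqref{eq:delta}, the terms have magnitude at most $C/L^2$ and means of magnitude at most $C/L^3$.

Set $\tau=\sqrt N/L^2$. Since $N\le L^2$, we have $N/L^3\le\tau\le1$. Hoeffding's lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mgf}
\E_{Q_z}e^{u|\Lambda|}\le2e^{Cu^2\tau^2+Cu\tau}\le Ce^{Cu^2\tau^2}\qquad\text{for all }u\ge0 .
\end{equation}

\emph{From \eqref{eq:mgf} to R\'enyi divergence.} Let $u=\lambda-1$. By Taylor's theorem,
\[
e^{u\Lambda}-1+u(e^{-\Lambda}-1)\le u\lambda\,\Lambda^2e^{\lambda|\Lambda|}.
\]
The distributions $Q_z$ and $Q_{z'}$ have the same support, so $\E_{Q_z}e^{-\Lambda}=1$. Using $\Lambda^2\le\tau^2e^{|\Lambda|/\tau}$ and \eqref{eq:mgf} at $\lambda+1/\tau$, we obtain
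\[
\E_{Q_z}e^{u\Lambda}\le1+Cu\lambda\tau^2e^{C\lambda^2\tau^2}.
\]
If $\lambda\le2$, the exponential factor is bounded by a constant. If $\lambda>2$, then $\lambda^2\le2u\lambda$, and we use $1+xe^y\le e^{x+y}$ for $x,y\ge0$. In both cases $\E_{Q_z}e^{u\Lambda}\le e^{Cu\lambda\tau^2}$, which is \eqref{eq:goal}. \qed

\section{Proof of Proposition \ref{prop:fl} and Theorem \ref{th:main}}\label{app:fl}
\subsection{Proof of Proposition \ref{prop:fl}}
Put $\rho_0=\rho/k$. The assumption $\Phi_k\le1/4$ gives $s\le2m/k\le n/2$. It follows that
\begin{equation}\label{eq:N}
\frac{nk}{4m}\le N\le\frac{nk}m,\qquad N\rho_0\le\frac{n\rho}m,\qquad\frac1{\rho_0}\le\frac{n^2k^2}{4m^2}\le4N^2 .
\end{equation}
Suppose that the scalar quantizer is unbiased and $\rho_0$-zCDP, with variance at most $C(1+1/\rho_0)$. By quasi-convexity, it remains $\rho_0$-zCDP after the random rounding in Line 5. Each client takes part in at most $k$ independent runs, so the mechanism is $\rho$-zCDP. Sampling the group and rounding are unbiased, and each adds variance at most $1/N$. The MSE is therefore at most
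\[
C\Big(\frac1N+\frac1{N^2\rho_0}\Big)\le C\Phi_k .
\]
In both cases below, $L\le CN$ by \eqref{eq:N}. An offset then takes $O(\log2N)$ expected bits. A member sends it with probability $1/N$, so the offsets cost $O(k)$ expected bits per client. Given the public choices, each message is a concatenation of a known sequence of prefix-free codewords.

(a) Take $L=\lceil\sqrt{2/\rho_0}\,\rceil$. The additive quantizer has the required properties and uses $O(\log(2+k/\rho))$ bits per coordinate. By \eqref{eq:N}, this is $O(\log n)$.

(b) Take $p=1/(16\log n)$ and $L=\lceil C_1p/\sqrt{\rho_0}\,\rceil$, where $C_1\ge256$ is a large constant. By \eqref{eq:N} and $m\ge n\rho\log^4n$, we have $N\rho_0\le(16p)^4$. Hence $C_1p/\sqrt{\rho_0}\ge\sqrt N/p\ge16$. This gives $N\le p^2L^2$ and $L\le2C_1p/\sqrt{\rho_0}$.

Theorem \ref{th:tilt} now gives privacy parameter at most $2Cp^2/L^2$, which is at most $\rho_0$ for large $C_1$. The variance is $O(L^2/p^2)=O(1/\rho_0)$. Each coordinate takes $2+9p\lceil\log L\rceil=O(1)$ expected bits. \qed

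\subsection{Proof of Theorem \ref{th:main}}
The lower bounds are Theorem \ref{th:conv}. For the first upper bound, let $k=\lfloor b\rfloor$ and use Proposition \ref{prop:fl}(b). For the second, let $k=\lfloor b/\log n\rfloor$ and use Proposition \ref{prop:fl}(a). In both cases the mechanism uses at most $C_2b$ bits, for a universal constant $C_2\ge1$.

If $\Phi_k$ exceeds a small constant, the server outputs zero, and the MSE is at most one. Otherwise, $n$ is large. We run the mechanism on a public, uniformly random set of $\lfloor n/C_2\rfloor$ clients, and the others send the empty string. Each client then sends at most $b$ bits in expectation.

Reducing $n$ in this way preserves the condition $m\ge n\rho\log^4n$. It changes $\Phi_k$ by a constant factor, so Proposition \ref{prop:fl} still applies. The sampling adds $O(1/n)$ to the MSE. In all cases the MSE is at most $C\min\{1,\Phi_k\}$. This is $O(\Phi)$ for the first choice of $k$ and $O(\Phi\log n)$ for the second. \qed

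\section{Proof of Theorem \ref{th:coll}}\label{app:coll}
For the upper bound, use Proposition \ref{prop:fl}(a) with block size $k'=\lceil Ck\rceil$. We have $k'\le m$ when $C_0$ is large. Since $m\le n\rho$, we have $\Phi_{k'}\le2m/(nk')\le2\alpha/C$. For large $C$, the MSE is at most $\alpha$.

For the lower bound, Theorem \ref{th:conv} gives $b\ge ck$ if $b\le m$ and $c_0$ is small. If $b>m$, then $b\ge k$ directly. It remains to show that $b\ge ck\ln(1+k/\rho)$.

\emph{Choosing a client.} Use the sign family of Appendix \ref{app:conv} with $n'=n$. Let $\bh$ be $\widehat\bw$ clipped to $[-\frac12,\frac12]^m$, so that $\E\|\bh-\bt\|^2\le4\alpha m\le a_0m$. Put $a_i=\E\langle\bS_i,\bh\rangle$, and order the clients so that $a_1\le\dots\le a_n$. By \eqref{eq:fp}, $\sum_{i>n/2}a_i\ge m/4$. Define
\[
\mathcal F_i=\sigma(R,\bt,X_1,\dots,X_i),\qquad\bh_i=\E[\bh|\mathcal F_i],\qquad v_i=\E\|\bh_i-\bh_{i-1}\|^2 .
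\]
Martingale increments are orthogonal, so $\sum_iv_i\le4\alpha m$. Also $a_i=\E\langle\bS_i,\bh_i-\bh_{i-1}\rangle$. By Cauchy--Schwarz, some $i>n/2$ has $a_i>0$ and
\[
\frac{a_i^2}{v_i}\ge\frac{(m/4)^2}{n\cdot4\alpha m}=\frac k{64}.
\]
Fix this $i$, and write $a=a_i$ and $v=v_i$. Let
\[
\mathcal G=\sigma(\bt,R_0,R_{i+1},\dots,R_n,Y_1,\dots,Y_{i-1})\subseteq\mathcal F_{i-1}.
\]
The vector $\bh_i$ is a function of $(\mathcal G,Y_i)$, since it averages the decoder over fresh inputs of clients $i+1,\dots,n$. There are fewer than $n/2$ of these clients. Collusion resilience therefore gives $I(X_i;Y_i|\mathcal G)\le\rho$.

\emph{Observing $\bh_i$ at many resolutions.} For $\gamma>0$, let $O_\gamma=\sqrt\gamma\,\bh_i+\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Let $\widehat\bh=\E[\bh_i|\mathcal G,O_\gamma]$ and $M(\gamma)=\E\|\bh_i-\widehat\bh\|^2$. We split
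\[
a=\E\langle\bS_i,\bh_i-\widehat\bh\rangle+\E\langle\bS_i,\widehat\bh-\bh_{i-1}\rangle .
\]
The vector $\bh_i-\widehat\bh$ is a function of $(\mathcal G,Y_i,\boldsymbol\xi)$. By Lemma \ref{lem:priv}(a), the first term is at most $\sqrt{4\rho M(\gamma)}$.

The vector $\widehat\bh-\bh_{i-1}$ is a function of $(\mathcal F_{i-1},O_\gamma)$, and its $L^2$ norm is at most $\sqrt{M(\gamma)}+\sqrt v$. Comparing the conditional distribution of $O_\gamma$ with a standard Gaussian centered at $\sqrt\gamma\,\bh_{i-1}$ gives $I(X_i;O_\gamma|\mathcal F_{i-1})\le\gamma v/2$. Applying Lemma \ref{lem:priv}(a) again, we obtain
\[
a\le\sqrt{M(\gamma)}\,\big(2\sqrt\rho+\sqrt{2\gamma v}\big)+\sqrt{2\gamma}\,v .
\]
For $\gamma\le\gamma_*:=a^2/(8v^2)$, the last term is at most $a/2$. Hence
\[
M(\gamma)\ge\frac{a^2}{16(2\rho+\gamma v)}\qquad(0<\gamma\le\gamma_*).
\]
The I-MMSE identity \cite{gsv} states that $\frac{d}{d\gamma}I(\bh_i;O_\gamma|\mathcal G)=\frac12M(\gamma)$. With \eqref{eq:ent}, it gives
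\[
b\ge H(Y_i|\mathcal G)\ge I(\bh_i;O_{\gamma_*}|\mathcal G)=\frac12\int_0^{\gamma_*}M(\gamma)\,d\gamma\ge\frac{a^2}{32v}\ln\Big(1+\frac{a^2}{16\rho v}\Big).
\]
Since $a^2/v\ge k/64$, the right-hand side is at least $ck\ln(1+k/\rho)$. \qed

\end{document}
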